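# When is quantum tomography possible? Consistency and error bars for an arbitrary measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement is informationally complete if the distribution of its outcome determines the quantum state. We show that in infinite dimensions this does not guarantee that the state can be estimated. We consider an arbitrary measurement on a separable Hilbert space, repeated on identically prepared systems whose state is completely unknown. A consistent estimator exists exactly when a small contamination of a state cannot imitate a large change of it. Valid error bars shrinking to zero exist exactly when the state depends continuously on the outcome distribution. All three resulting cases occur in homodyne tomography with a dense set of settings, at every positive detector efficiency. With finitely many modes there are error bars. With infinitely many modes there is a consistent estimator, but there are no error bars. If, with infinitely many modes, the detector uses a countable list of linearly independent pulse shapes, each read out against one threshold, then the state is still identifiable but no estimator is consistent at all states. The results are qualitative and give no rates of convergence.

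## 1. Introduction

A scheme for quantum tomography usually starts from a uniqueness theorem. One checks that different states give different distributions to the data, calls the measurement *informationally complete* (Prugovečki, 1977; Busch, 1991), and concludes that enough repetitions will reveal the state. In finite dimensions the conclusion is right, because an injective linear map has a bounded inverse. A beam of light has infinitely many dimensions, and there the conclusion needs a proof.

Artiles, Gill and Guţă (2005) supplied one for ideal homodyne detection of a single mode. They used *pattern functions*, which are bounded functions of one observation whose means are the elements of the density matrix. They also observed that pattern functions, together with a matrix version of Scheffé's lemma, make the state a continuous function of the distribution of the data. They singled out the assessment of accuracy as a vital open problem. Their arguments depend on the special form of the measurement. This leaves a more basic question: which measurements allow an unknown state to be estimated at all, and which allow one to say how good the estimate is?

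We answer both parts for every measurement, with no cutoff, energy bound or smoothness assumption on the state.

The main result concerns consistency. Suppose that a source emits the state $\rho$, except that with probability $\delta$ it emits something arbitrary. It may happen that such sources reproduce, as closely as we like, the outcome distribution of a quite different state $\sigma$. We prove that a consistent estimator exists if and only if, for each $\rho$, the states which can be imitated in this way shrink to $\rho$ as $\delta\to0$. Informational completeness is the corresponding statement at $\delta=0$.

For error bars, the continuity property noticed by Artiles, Gill and Guţă turns out to be necessary and sufficient. Both criteria also hold for a single bounded observable, and both have a dual form in terms of operator brackets. For the whole state there is no partial failure. If no estimator is consistent, then the worst-case limiting risk of every estimator is at least half the diameter of the state space.

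The criteria separate ordinary versions of homodyne detection. Consider a light pulse with infinitely many temporal modes. The experimenter has a countable dense list of settings, each consisting of a local oscillator shape and a threshold, and records whether the photocurrent exceeds the threshold. The distribution of these data determines the state. Yet if the shapes are linearly independent, even the probability of the vacuum cannot be estimated. In worst-case limiting risk, no estimator improves on the constant answer $1/2$. The state is held fixed here while the sample size tends to infinity, so this is stronger than the absence of a uniform rate. Recording the photocurrent itself restores consistency, but not error bars.

Statistical work after Artiles, Gill and Guţă has mostly dealt with particular measurements and with rates on restricted classes. Examples are Butucea, Guţă and Artiles (2007), Aubry, Butucea and Meziani (2009) and Kahn (2009) for decay conditions and model selection, Gandhari et al. (2022) for a photon cutoff, and Mele et al. (2024) for an energy bound. Confidence intervals without a cutoff are known for some measurements, such as heterodyne detection (Chabaud et al., 2021).

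The closest work we know is that of Innocenti et al. (2026), who also stress that informational completeness is not enough in infinite dimensions. They study linear reconstruction in a Hilbert space attached to a reference state, and distinguish stable measurements from complete but unstable ones. Instability alone does not rule out consistent estimation. Our criteria concern all estimators, and our counterexample excludes all of them.

Our methods have classical roots. Le Cam and Schwartz (1960) characterized consistent estimability in general models by pointwise approximation with suitably continuous functions. Dembo and Peres (1994) treated testing through countable unions of closed sets. From this tradition we take the category argument and the method of estimation by elimination. What is new is that, for quantum states, these conditions reduce to an order relation between two states which involves a single observation.

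In the theory of ill-posed problems, the inverse of an injective operator on a separable Banach space is of the first Baire class exactly when the range of the adjoint is norming (Vinokurov, Petunin and Plichko, 1979). Section 5.3 shows that this is not the right condition for states. For error bars we use the two-point argument of Bahadur and Savage (1956) and Donoho (1988), and convex duality in the spirit of Donoho and Liu (1991).

Section 2 sets up the problem and the homodyne models. Section 3 proves the two criteria for one observable. Section 4 extends them to the density matrix and discusses maximum likelihood. Section 5 classifies the homodyne models, and Section 6 lists open problems.

## 2. Physical background

The general theory uses only the first two subsections. The third describes the optical examples.

### 2.1. Summary of the statistical problem

Let $\mathcal H$ be a separable Hilbert space with a fixed orthonormal basis, and let $P_N$ project onto the first $N$ basis vectors. Let $\mathcal T$ be the real space of selfadjoint trace class operators. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The set of states
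$$\mathcal S=\{\rho\in\mathcal T:\rho\ge0,\ \operatorname{Tr}\rho=1\}$$
is a complete separable metric space in the trace norm, of diameter at most $2$.

A measurement is a normalized positive operator valued measure $M$ on an arbitrary measurable space. We observe independent $Y_1,\dots,Y_n$ with distribution $E\mapsto\operatorname{Tr}\rho M(E)$. Let $\mu$ be this distribution for a fixed state with trivial kernel. Then $\mu(E)=0$ implies $M(E)=0$, so for every $x\in\mathcal T$ the measure $\operatorname{Tr}xM(\cdot)$ has a density $p_x\in L^1(\mu)$. The map $x\mapsto p_x$ is linear, and $\|p_x\|_1\le\|x\|_1$, with equality for $x\ge0$. The measurement is informationally complete if this map is injective on $\mathcal S$, or equivalently on $\mathcal T$.

We wish to estimate either the state, or the mean $\theta(\rho)=\operatorname{Tr}\rho A$ of a bounded selfadjoint operator $A$, which we call an observable.

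**Definition.** A sequence of estimators $\hat\theta_n$ is *consistent* if $\hat\theta_n\to\theta(\rho)$ in probability for every $\rho\in\mathcal S$. It is *strongly consistent* if the convergence is almost sure. *Error bars* at level $\alpha\in(0,1/2)$ are statistics $(\hat\theta_n,R_n)$ such that, for every $\rho\in\mathcal S$,
$$\mathbb P_\rho\big(|\hat\theta_n-\theta(\rho)|\le R_n\big)\ge1-\alpha\quad\text{for all }n,\qquad R_n\to0\ \text{ in probability}.$$
For the state itself, estimators take values in $\mathcal S$ and the distance is the trace norm.

Estimators may be randomized. The radius $R_n$ depends on the data, and the speed at which it shrinks may depend on the state.

We use two elementary inequalities. For a bounded function $\varphi$ of $n$ observations,
$$|\mathbb E_\rho\varphi-\mathbb E_\sigma\varphi|\le n\|\varphi\|_\infty\|p_\rho-p_\sigma\|_1.\tag{1}$$
For a bounded function $g$ of one observation, with empirical mean $\mathbb P_ng$, Hoeffding's inequality gives
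$$\mathbb P_\rho\big(|\mathbb P_ng-\mathbb E_\rho g|>r\|g\|_\infty\big)\le2e^{-nr^2/2}.\tag{2}$$

### 2.2. Quantum states and measurements

The following facts are standard (Simon, 1979, Chapter 2). Part (c) is the matrix Scheffé lemma used by Artiles, Gill and Guţă.

**Lemma 1.** *Every sequence of states has a subsequence $\sigma_k$ whose matrix elements converge to those of an operator $\nu\ge0$ with $\operatorname{Tr}\nu\le1$. For such a sequence:*

*(a) $\operatorname{Tr}\sigma_kK\to\operatorname{Tr}\nu K$ for compact $K$, and $\|\nu-\rho\|_1\le\liminf\|\sigma_k-\rho\|_1$ for every state $\rho$;*

*(b) $\operatorname{Tr}\nu B\le\liminf\operatorname{Tr}\sigma_kB$ for every bounded $B\ge0$;*

*(c) if $\operatorname{Tr}\nu=1$, then $\|\sigma_k-\nu\|_1\to0$.*

*Proof.* The trace class is the dual of the separable space of compact operators. This gives the subsequence and (a). For (b), apply Fatou's lemma to the diagonal of $B^{1/2}\sigma_kB^{1/2}$. Part (c) follows from $\|\sigma-P_N\sigma P_N\|_1\le2(1-\operatorname{Tr}\sigma P_N)^{1/2}$. ∎

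For bounded real $g$ put $M(g)=\int g\,dM$, so that $\operatorname{Tr}xM(g)=\int gp_x\,d\mu$. Thus $g$ is a pattern function for the observable $M(g)$. Define
$$\mathcal V=\{M(g):g\text{ bounded}\},\qquad\mathcal P=\{B\in\mathcal V:B\ge0\}.$$
Let $\overline{\mathcal P}$ be the closure of $\mathcal P$ in the weak\* topology, which is generated by the maps $B\mapsto\operatorname{Tr}xB$ with $x\in\mathcal T$. The operator $M(g)$ can be positive even when $g$ takes negative values.

We define the *measured order* on $\mathcal T$ by
$$x\succeq y\quad\Longleftrightarrow\quad\operatorname{Tr}xB\ge\operatorname{Tr}yB\ \text{ for all }B\in\mathcal P.$$
Clearly $x\ge y$ implies $x\succeq y$. This order describes the imitation discussed in the introduction.

**Lemma 2.** *Let $\rho,\sigma$ be states and $0<\delta\le1$. Then $\sigma\succeq(1-\delta)\rho$ if and only if there are states $\omega_j$ such that*
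$$p_{(1-\delta)\rho+\delta\omega_j}\to p_\sigma\quad\text{in }L^1(\mu).$$

*Proof.* Put $x=(\sigma-(1-\delta)\rho)/\delta$, which has trace one. We must show that $x\succeq0$ exactly when $p_x$ is in the closure of the convex set $\{p_\omega:\omega\in\mathcal S\}$. If $p_{\omega_j}\to p_x$, then $\operatorname{Tr}xB=\lim\operatorname{Tr}\omega_jB\ge0$ for $B\in\mathcal P$. If $p_x$ is outside the closure, separation gives a bounded $g$ and a number $c$ with $\int gp_x\,d\mu<c\le\int gp_\omega\,d\mu$ for all states $\omega$. Then $B=M(g-c)$ belongs to $\mathcal P$ and $\operatorname{Tr}xB<0$. ∎

We need two notions of convergence for states:

- $\sigma_k\to\rho$ *in data* if $\|p_{\sigma_k}-p_\rho\|_1\to0$;
- $\sigma_k\to\rho$ *in order* if $\sigma_k\succeq(1-\delta_k)\rho$ for some positive $\delta_k\to0$.

By Lemma 2, convergence in order implies convergence in data, with $\|p_{\sigma_k}-p_\rho\|_1\le2\delta_k$.

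### 2.3. Homodyne tomography with many modes

For the facts in this subsection see Leonhardt (1997) and Bratteli and Robinson (1997, Section 5.2). The possible shapes of a pulse form a separable complex Hilbert space $\mathfrak h$. Its dimension $m\le\infty$ is the number of modes, and we fix an orthonormal basis $e_1,e_2,\dots$. The space $\mathcal H$ is the bosonic Fock space over $\mathfrak h$.

Each $\xi\in\mathfrak h$ defines a quadrature $X(\xi)$, real-linear in $\xi$, and a unitary $W(\xi)=e^{iX(\xi)}$. These satisfy
$$W(\xi)W(\zeta)=e^{-i\operatorname{Im}\langle\xi,\zeta\rangle}W(\zeta)W(\xi).\tag{3}$$
The characteristic function $\chi_x(\xi)=\operatorname{Tr}xW(\xi)$ is continuous and determines $x\in\mathcal T$. For the vacuum $\rho_{\rm vac}$ it equals $e^{-|\xi|^2/4}$. When $m<\infty$,
$$\|x\|_2^2=(2\pi)^{-m}\int_{\mathbb C^m}|\chi_x(\xi)|^2\,d\xi.\tag{4}$$
For a unit vector $f$, the distribution of $X(f)$ has no atoms in any state. In the coherent state $|z\rangle$, $z\in\mathfrak h$, it is normal with mean $\sqrt2\operatorname{Re}\langle f,z\rangle$ and variance $1/2$.

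A homodyne detector of efficiency $\eta\in(0,1]$, whose local oscillator has the shape $f$ with $|f|=1$, produces
$$Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;G.$$
Here $X$ is the result of measuring $X(f)$ and $G$ is an independent standard normal variable. Multimode tomography by varying a single local oscillator goes back to D'Ariano, Sacchi and Kumar (2000). We consider two ways of running it.

- *Full readout.* Draw $f$ from a probability distribution with full support on the unit sphere of $\mathfrak h$, and record $(f,Y)$. The distribution may be discrete. For $m=1$ and uniform $f=e^{i\phi}$, this is equivalent to the model of Artiles, Gill and Guţă.
- *Threshold readout.* Fix a sequence $(f_i,a_i)$ which is dense in the product of the unit sphere and $\mathbb R$. Draw $i$ with probability $w_i>0$, use the shape $f_i$, and record $i$ and whether $Y\le a_i$.

Table 1 summarizes what we prove about these schemes in Section 5.

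| Scheme, any $\eta\in(0,1]$ | Informationally complete | Consistent estimator | Error bars |
|---|---|---|---|
| $m<\infty$, either readout | yes | yes | yes |
| $m=\infty$, full readout | yes | yes | no |
| $m=\infty$, threshold readout, $f_i$ linearly independent over $\mathbb R$ | yes | no | no |

*Table 1. Estimation of a completely unknown state from homodyne data.*

## 3. Estimation of an observable

In this section $A$ is a bounded observable and $\theta(\rho)=\operatorname{Tr}\rho A$. The measurement is arbitrary and need not be informationally complete.

### 3.1. Error bars

If $A$ has a pattern function, (2) gives error bars at once. It is in fact enough to enclose $A$ between observables that have pattern functions, and this weaker condition is also necessary.

**Theorem 1.** *The following are equivalent.*

*(a) There are error bars for $\theta$ at some level $\alpha<1/2$.*

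*(b) Whenever $\sigma_k\to\rho$ in data, $\theta(\sigma_k)\to\theta(\rho)$.*

*(c) For every state $\rho$ and every $\varepsilon>0$ there are $L,U\in\mathcal V$ with $L\le A\le U$ and $\operatorname{Tr}\rho(U-L)\le\varepsilon$.*

*In that case there are error bars at every level $\alpha$ which, with probability at least $1-\alpha$, cover $\theta(\rho)$ for all $n$ simultaneously. They satisfy $\hat\theta_n\to\theta(\rho)$ and $R_n\to0$ almost surely.*

*Proof.* (a)⇒(b). Suppose that $\sigma_k\to\rho$ in data and $|\theta(\sigma_k)-\theta(\rho)|\ge\gamma>0$. Fix $n$. By (1), under $\rho$ the interval covers $\theta(\sigma_k)$ with probability at least $1-\alpha-o(1)$ as $k\to\infty$. It covers $\theta(\rho)$ with probability at least $1-\alpha$. Hence $\mathbb P_\rho(2R_n\ge\gamma)\ge1-2\alpha$ for every $n$, which contradicts (a).

(b)⇒(c). For $c>\|A\|$ and $u\in L^1(\mu)$ put
$$\Phi_c(u)=\inf\{\operatorname{Tr}yA+c\|p_y-u\|_1:\ y\in\mathcal T,\ y\ge0\}.$$
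Since $\operatorname{Tr}y=\|p_y\|_1$, the expression being minimized is at least
$$-\|A\|\,\|u\|_1+(c-\|A\|)\|p_y-u\|_1.\tag{5}$$
So $\Phi_c$ is finite and sublinear, and $\Phi_c(u)\le c\|u\|_1$. By the Hahn–Banach theorem there is a bounded $g$ with $\int gu\,d\mu\le\Phi_c(u)$ for all $u$, and with equality at $u=p_\rho$. Taking $u=p_y$ for $y\ge0$ shows that $L=M(g)\le A$.

It remains to show that $\operatorname{Tr}\rho L=\Phi_c(p_\rho)$ tends to $\theta(\rho)$ as $c\to\infty$. Let $y_c$ attain the infimum to within $1/c$. Since $\Phi_c(p_\rho)\le\theta(\rho)$, (5) gives $p_{y_c}\to p_\rho$. Hence $\operatorname{Tr}y_c\to1$, and $y_c/\operatorname{Tr}y_c\to\rho$ in data. By (b), $\operatorname{Tr}y_cA\to\theta(\rho)$, which proves the claim. The same argument for $-A$ gives $U$.

(c)⇒(a) and the last statement. For each integer $l\ge1$, the open sets $\{\rho:\mathbb E_\rho g>\theta(\rho)-1/l\}$, indexed by the bounded $g$ with $M(g)\le A$, cover $\mathcal S$. Taking countable subcovers, we get one sequence $g_j$ with $M(g_j)\le A$ and $\sup_j\mathbb E_\rho g_j=\theta(\rho)$ for all $\rho$. Put
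$$\underline\theta_n=\max_{j\le n}\big(\mathbb P_ng_j-r_n\|g_j\|_\infty\big),\qquad r_n^2=\frac{2\log(8n^3/\alpha)}{n}.$$
By (2), $\mathbb P_\rho(\underline\theta_n>\theta(\rho))\le\alpha/(4n^2)$. These probabilities sum to less than $\alpha/2$. The Borel–Cantelli lemma and the law of large numbers give $\underline\theta_n\to\theta(\rho)$ almost surely. Construct an upper bound $\overline\theta_n$ in the same way. Take $\hat\theta_n$ to be the midpoint of the two bounds and $R_n=|\overline\theta_n-\underline\theta_n|/2$. ∎

### 3.2. Consistent estimation

We measure how far a vanishing contamination can move $\theta$ by
$$J(\rho,\delta)=\sup\{|\theta(\sigma)-\theta(\rho)|:\ \sigma\in\mathcal S,\ \sigma\succeq(1-\delta)\rho\},\qquad J(\rho)=\lim_{\delta\downarrow0}J(\rho,\delta).$$
The first step is a lower bound. The limit in $n$ is taken at a fixed state, so a two-point argument does not apply.

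**Proposition 1.** *Every sequence of estimators satisfies*
$$\sup_{\sigma\in\mathcal S}\ \limsup_{n\to\infty}\ \mathbb E_\sigma|\hat\theta_n-\theta(\sigma)|\ \ge\ \tfrac12\sup_{\rho\in\mathcal S}J(\rho).$$

*Proof.* By truncation we may assume $|\hat\theta_n|\le\|A\|$. Let $\gamma$ be any number larger than the left side. Fix a state $\rho$, and numbers $t\in(0,1)$ and $\varepsilon>0$. For integers $k$ and rationals $q$ put
$$C_{k,q}=\{\sigma\in\mathcal S:\ \mathbb E_\sigma|\hat\theta_n-q|\le\gamma\text{ for all }n\ge k\},\qquad C'_{k,q}=\{\sigma\in C_{k,q}:\ |\theta(\sigma)-q|\le\varepsilon\}.$$
By (1), $C_{k,q}$ is closed under convergence in data. By the choice of $\gamma$ and the triangle inequality,
$$|\theta(\sigma)-q|\le2\gamma\qquad\text{for }\sigma\in C_{k,q}.\tag{6}$$

The sets $C'_{k,q}$ are closed in trace norm and cover $\mathcal S$. Apply Baire's theorem to their inverse images under the map $\tau\mapsto(1-t)\rho+t\tau$. We obtain $k$, $q$ and a nonempty open set $O\subset\mathcal S$ such that
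$$(1-t)\rho+t\tau\in C'_{k,q}\qquad\text{for all }\tau\in O.\tag{7}$$
Fix $\tau\in O$ with $\tau\ge s\rho$ for some $s>0$. Such a state is obtained by mixing a little of $\rho$ into any element of $O$.

Let $\sigma\succeq(1-\delta)\rho$ be a state, and take $\omega_j$ from Lemma 2. Put
$$\tau_j=\tau+\frac{\delta(1-t)}{t}(\omega_j-\rho).$$
If $\delta$ is small enough, depending only on $\tau,s,t$ and $O$, then every $\tau_j$ is a state in $O$. By (7), the states
$$(1-t)\rho+t\tau_j=(1-t)\big[(1-\delta)\rho+\delta\omega_j\big]+t\tau$$
lie in $C_{k,q}$. They converge in data to $(1-t)\sigma+t\tau$, so this state also lies in $C_{k,q}$. Apply (6) to it, and (7) to $(1-t)\rho+t\tau$. Since $\theta$ is linear,
$$(1-t)\,|\theta(\sigma)-\theta(\rho)|\le2\gamma+\varepsilon.$$
Thus $(1-t)J(\rho)\le2\gamma+\varepsilon$. Let $t$ and $\varepsilon$ tend to zero. ∎

For the converse we estimate by elimination. Call a set of states *testable* if it has the form $\{\sigma\in\mathcal S:p_\sigma\in K\}$, where $K\subset L^1(\mu)$ is closed and convex.

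**Lemma 3.** *Let $\mathcal S'\subset\mathcal S$. Suppose that for every $l\ge1$, the set $\mathcal S'$ is covered by nonempty testable sets $D_{l,1},D_{l,2},\dots$, on each of which $\theta$ varies by at most $1/l$. Then some estimator converges almost surely to $\theta(\rho)$ for every $\rho\in\mathcal S'$.*

*Proof.* If $D$ is testable and $\rho\notin D$, separation gives $g$ with $|g|\le1$ and $\mathbb E_\rho g>\sup_{\sigma\in D}\mathbb E_\sigma g$. This inequality is an open condition on $\rho$, so countably many functions $g$ serve for all $\rho\notin D$. List the functions needed for all the $D_{l,k}$ as $g_1,g_2,\dots$.

Say that $D$ is *retained* at time $n$ if some $\sigma\in D$ satisfies
$$\max_{j\le n}|\mathbb P_ng_j-\mathbb E_\sigma g_j|<n^{-1/4}.$$
This is an open condition on the empirical means, and so defines an event. Let $k_n(l)$ be the smallest $k$ for which $D_{l,k}$ is retained, or $1$ if there is none. Take the largest $l\le n$ for which
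$$D_{1,k_n(1)}\cap\dots\cap D_{l,k_n(l)}\neq\emptyset.$$
Let $\hat\theta_n$ be the value of $\theta$ at a preassigned point of this intersection. There are countably many possible intersections, so $\hat\theta_n$ is measurable.

Let $\rho\in\mathcal S'$ be the true state. By (2) and the Borel–Cantelli lemma, almost surely all sets containing $\rho$ are retained for all large $n$. Each $D_{l,k}$ not containing $\rho$ is separated from it by some $g_j$, and so is retained only finitely often. Hence, for each $l$, the index $k_n(l)$ eventually equals the smallest $k$ with $\rho\in D_{l,k}$. Once this has happened at levels $1,\dots,l$, and $n\ge l$, the chosen point and $\rho$ lie in the same set $D_{l,k}$. From then on $|\hat\theta_n-\theta(\rho)|\le1/l$. ∎

The next theorem differs from Theorem 1 in two places. Convergence in order replaces convergence in data, and the brackets may be limits of *positive* elements of $\mathcal V$, up to constants and sign.

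**Theorem 2.** *The following are equivalent.*

*(a) There is a consistent estimator of $\theta$.*

*(b) Whenever $\sigma_k\to\rho$ in order, $\theta(\sigma_k)\to\theta(\rho)$. That is, $J(\rho)=0$ for every state $\rho$.*

*(c) For every state $\rho$ and every $\varepsilon>0$ there are observables $L\le A\le U$ and a number $c$ such that $\operatorname{Tr}\rho(U-L)\le\varepsilon$, and both $L+c\mathbf 1$ and $c\mathbf 1-U$ belong to $\overline{\mathcal P}$.*

*In that case there is a strongly consistent estimator.*

*Proof.* (a)⇒(b). After truncation, a consistent estimator has mean absolute error tending to zero at each state. Apply Proposition 1.

(b) implies strong consistency. For a state $\rho$ and $0<r<1$, let $D(\rho,r)$ be the set of states $\sigma$ such that $p_\sigma$ lies in the closure of
$$\{p_\tau:\ \tau\in\mathcal S,\ \|\tau-\rho\|_1\le r\}.$$
This set is testable. We claim that
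$$|\theta(\sigma)-\theta(\rho)|\le J(\rho,r)+2r\|A\|\qquad\text{for }\sigma\in D(\rho,r).\tag{8}$$

Take states $\tau_j$ within distance $r$ of $\rho$ with $p_{\tau_j}\to p_\sigma$. Pass to a subsequence with a limit $\nu$ as in Lemma 1. Then $\|\nu-\rho\|_1\le r$. For $B\in\mathcal P$, Lemma 1(b) gives
$$\operatorname{Tr}\nu B\le\lim_j\operatorname{Tr}\tau_jB=\operatorname{Tr}\sigma B,$$
so $\sigma\succeq\nu$. Let $e$ be the positive part of $\rho-\nu$. Then $\operatorname{Tr}e\le r$ and $\sigma+e\succeq\nu+e\ge\rho$. The state $\sigma'=(\sigma+e)/(1+\operatorname{Tr}e)$ therefore satisfies $\sigma'\succeq(1-r)\rho$ and $\|\sigma'-\sigma\|_1\le2r$. This proves (8).

Now consider the countable family of sets $D(\rho',r)$, with $r<1/2$ rational and $\rho'$ in a countable dense set of states. If $\|\rho'-\rho\|_1\le r$, then $\rho\in D(\rho',r)\subset D(\rho,2r)$. By (8) and (b), those members of the family on which $\theta$ varies by at most $1/l$ cover $\mathcal S$. Lemma 3 applies.

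(b)⇒(c). For $c>\|A\|$ and $x\in\mathcal T$ put
$$\Psi_c(x)=\inf\{\operatorname{Tr}y(A+c\mathbf 1):\ y\in\mathcal T,\ y\ge0,\ y\succeq x\}.$$
This functional is sublinear. Taking $y$ to be the positive part of $x$ shows that $0\le\Psi_c(x)\le2c\|x\|_1$. By the Hahn–Banach theorem there is an observable $B$ with $\operatorname{Tr}xB\le\Psi_c(x)$ for all $x$, and with equality at $x=\rho$.

For $x\ge0$ we may take $y=x$, and so $L=B-c\mathbf 1\le A$. For $x\succeq0$ we have $\Psi_c(-x)=0$, and so $\operatorname{Tr}xB\ge0$. By the bipolar theorem, $B\in\overline{\mathcal P}$.

An operator $y$ admissible for $\Psi_c(\rho)$ has trace $s\ge1$, because $\mathbf 1\in\mathcal P$. Write $y=s\sigma$, where the state $\sigma$ satisfies $\sigma\succeq\rho/s$. Then
$$\operatorname{Tr}y(A+c\mathbf 1)-c\ \ge\ \theta(\sigma)+(c-\|A\|)(s-1).$$
Choose $\delta$ with $J(\rho,\delta)\le\varepsilon/2$. If $s-1\le\delta$, the right side is at least $\theta(\rho)-\varepsilon/2$. If $s-1>\delta$, it is at least $\theta(\rho)$ provided that $(c-\|A\|)\delta\ge2\|A\|$. Hence $\operatorname{Tr}\rho L\ge\theta(\rho)-\varepsilon/2$ for all large $c$. The same argument for $-A$ gives $U$.

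(c)⇒(b). If $\sigma\succeq(1-\delta)\rho$, the defining inequalities extend from $\mathcal P$ to $\overline{\mathcal P}$. Applying them to $L+c\mathbf 1$ gives
$$\theta(\sigma)\ge\operatorname{Tr}\sigma L\ge\theta(\rho)-\varepsilon-\delta\operatorname{Tr}\rho(L+c\mathbf 1).$$
The operator $c\mathbf 1-U$ gives the corresponding upper bound. Thus $J(\rho)\le\varepsilon$. ∎

Condition (c) in both theorems involves the measurement only through $\mathcal V$. Measurements which provide pattern functions for the same observables therefore behave alike, however different the variances may be.

## 4. Density matrix estimation

### 4.1. Two dichotomies

Scheffé's lemma will carry the positive results from the matrix elements to the whole state. For the negative results, we show that any failure of convergence can be magnified until the states are asymptotically orthogonal.

**Lemma 4.** *Suppose that $\sigma_k\to\rho$ in data, or in order, but not in trace norm. Then there are states $\sigma_N^*$ converging to a state $\rho^*$ in the same sense, with the following property. For every $\varepsilon>0$ some finite rank projection $\Pi$ satisfies*
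$$\operatorname{Tr}\rho^*\Pi>1-\varepsilon,\qquad\operatorname{Tr}\sigma_N^*\Pi\to0.$$

*Proof.* Pass to a subsequence which stays away from $\rho$ in trace norm and has a limit $\nu$ as in Lemma 1. By Lemma 1(c), $\nu\ne\rho$. Write $\nu-\rho=a-b$, where $a,b\ge0$ have orthogonal supports. Since $\operatorname{Tr}\nu\le1$, we have $b\ne0$.

For fixed $N$, the operators $(\sigma_k-\nu)P_N$ have rank at most $N$ and tend weakly to zero in the Hilbert–Schmidt space. By Mazur's lemma, some convex combination $\sigma'_N$ of the $\sigma_k$ with $k\ge N$ satisfies $\|(\sigma'_N-\nu)P_N\|_1\le1/N$. The sequence $\sigma'_N$ still converges to $\rho$ in the given sense.

Put $h_N=(\mathbf 1-P_N)\sigma'_N(\mathbf 1-P_N)\ge0$ and $z_N=\nu+h_N-\sigma'_N$. Then
$$\|z_N\|_1\le2/N+\operatorname{Tr}\nu(\mathbf 1-P_N)\to0.$$
For convergence in order, take $\delta_N\to0$ with $\sigma'_N\succeq(1-\delta_N)\rho$. For convergence in data, take $\delta_N=0$. The positive operator $y_N=a+h_N+|z_N|+\delta_N\rho$ satisfies
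$$y_N-b=\sigma'_N-(1-\delta_N)\rho+z_N+|z_N|.$$
Hence $\operatorname{Tr}y_N\to\operatorname{Tr}b$ and $p_{y_N}\to p_b$. For convergence in order we also have $y_N\succeq b$.

Put $\rho^*=b/\operatorname{Tr}b$ and, for large $N$, $\sigma_N^*=y_N/\operatorname{Tr}y_N$. Let $\Pi$ project onto sufficiently many eigenvectors of $b$ with positive eigenvalues. Then $\operatorname{Tr}a\Pi=0$ and $\operatorname{Tr}h_N\Pi\le\|(\mathbf 1-P_N)\Pi\|^2\to0$. ∎

**Theorem 3.** *Let $M$ be any measurement on a separable Hilbert space.*

*(i) The state has a consistent estimator if and only if convergence in order implies convergence in trace norm. The estimator can then be taken strongly consistent. Otherwise every estimator satisfies*
$$\sup_{\rho\in\mathcal S}\ \limsup_{n\to\infty}\ \mathbb E_\rho\|\hat\rho_n-\rho\|_1\ge1.$$

*(ii) The state has error bars if and only if convergence in data implies convergence in trace norm. They then exist at every level, hold for all $n$ simultaneously, and shrink almost surely. Otherwise there is a state $\rho^*$ such that, for every $n$, every confidence ball with coverage at least $1-\alpha$ at all states has a radius satisfying*
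$$\mathbb P_{\rho^*}(R_n\ge1)\ge1-2\alpha.$$

*Proof.* Let $\theta_1,\theta_2,\dots$ be the real and imaginary parts of the matrix elements, and let $\mathcal S_0$ be a dense sequence of states.

(i) If the condition holds, Theorem 2 gives strongly consistent estimators $\hat\theta_{n,l}\in[-1,1]$. Let $\hat\rho_n$ be the first element of $\mathcal S_0$ which minimizes
$$\sigma\mapsto\sum_l2^{-l}|\theta_l(\sigma)-\hat\theta_{n,l}|$$
over $\mathcal S$ to within $1/n$. The value at the true state tends to zero almost surely. So all matrix elements of $\hat\rho_n$ converge to those of $\rho$, and Lemma 1(c) applies.

If the condition fails, Lemma 4 gives a projection $\Pi$ for which $J(\rho^*)\ge1-\varepsilon$. Apply Proposition 1 to the estimator $\operatorname{Tr}\hat\rho_n\Pi$, use $|\operatorname{Tr}(\hat\rho_n-\rho)\Pi|\le\frac12\|\hat\rho_n-\rho\|_1$, and let $\varepsilon\to0$.

(ii) If the condition holds, take the error bars $(\hat\theta_{n,l},R_{n,l})$ of Theorem 1 at level $2^{-l}\alpha$. Put
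$$C_n=\{\sigma\in\mathcal S:\ |\theta_l(\sigma)-\hat\theta_{n,l}|<R_{n,l}+1/n\ \text{ for }l\le n\}.$$
With probability at least $1-\alpha$, all these open sets contain $\rho$. Almost surely, any sequence of points taken from them converges to $\rho$ elementwise, and hence in trace norm. Their diameters therefore tend to zero. Let $\hat\rho_n$ be the first element of $\mathcal S_0\cap C_n$, and let $R_n=\operatorname{diam}(\mathcal S_0\cap C_n)=\operatorname{diam}C_n$. If $C_n$ is empty, use a fixed state and radius zero.

If the condition fails, Lemma 4 gives $\sigma^*_N\to\rho^*$ in data with $\|\sigma_N^*-\rho^*\|_1\to2$. The two-point argument in Theorem 1 gives $\mathbb P_{\rho^*}(2R_n\ge\gamma)\ge1-2\alpha$ for every $\gamma<2$. Let $\gamma\uparrow2$. ∎

One consequence is that local measurements on an entangled system are as good, in this qualitative sense, as their factors.

**Corollary 1.** *If $M_1$ and $M_2$ each admit a consistent estimator of the state, then $M_1\otimes M_2$ admits a consistent estimator of the joint state. The same holds for error bars.*

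*Proof.* Let $\sigma_k\to\rho$ in order, or in data, for the product measurement. Functions of a single outcome show that both reduced states converge in the same sense, and hence in trace norm. Since
$$\mathbf 1-P_N\otimes P_N\le(\mathbf 1-P_N)\otimes\mathbf 1+\mathbf 1\otimes(\mathbf 1-P_N),$$
every subsequential limit $\nu$ in Lemma 1 has trace one. It is therefore a trace norm limit, and $p_\nu=p_\rho$.

Each $M_i$ is informationally complete, so its space $\mathcal V_i$ is weak\* dense among the observables. The identity $\operatorname{Tr}(\nu-\rho)(B_1\otimes B_2)=0$ thus extends from $B_i\in\mathcal V_i$ to all observables, one factor at a time. Hence $\nu=\rho$, and Theorem 3 applies. ∎

*Remark.* Theorem 3 concerns the whole state space. On a countable union of compact sets, informational completeness is enough for consistency. Indeed, cover each compact set by finitely many compact pieces of small diameter. Their closed convex hulls are compact, hence testable by informational completeness, and have the same diameters. Now use Lemma 3 and the proof of (i). For finitely many modes, the states of finite mean photon number form such a union.

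### 4.2. Sieve maximum likelihood estimation

The estimator in Lemma 3 is not meant for use. When error bars exist, however, the sieve maximum likelihood estimator of Artiles, Gill and Guţă is consistent, and their $\chi^2$ approximation condition is not needed. The proof uses the convexity argument for mixture likelihoods (Pfanzagl, 1988; van de Geer, 2000).

Let $\mathcal Q_N$ be the set of states supported on the first $N$ basis vectors. For finitely supported matrices $x$, choose versions of $p_x$ which are linear in $x$ and nonnegative when $x\ge0$. Let $\bar\rho_n$ maximize the likelihood over $\mathcal Q_{N(n)}$, omitting any observation at which all densities in this sieve vanish.

**Corollary 2.** *Let $N(n)\to\infty$ and $N(n)^2/n\to0$. For every measurement and every state, $\bar\rho_n\to\rho$ in data almost surely. If the measurement admits error bars for the state, then $\|\bar\rho_n-\rho\|_1\to0$ almost surely.*

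*Proof.* Fix a finitely supported state $\tau$, and take $n$ so large that $\tau$ is in the sieve. Write $p=p_\tau$ and $q=p_{\bar\rho_n}$, and put
$$u=\int_0^2 1\{p-tq>0\}\,dt.$$
Then $u=\min(p/q,2)$ where $q>0$, and $u=0$ where $p=0$. The derivative of the log likelihood at $\bar\rho_n$ towards $\tau$ is nonpositive, which gives $\mathbb P_nu\le1$.

The sets $\{p_x>0\}$, for selfadjoint $N\times N$ matrices $x$, have Vapnik–Chervonenkis dimension at most $N^2$. For $N^2\le n$, the largest deviation of their empirical probabilities exceeds $\varepsilon$ with probability at most $8(en/N^2)^{N^2}e^{-n\varepsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Chapters 12–13). These bounds are summable, so $\limsup\int up_\rho\,d\mu\le1$ almost surely.

Pointwise, $up-2p+q\ge(q-p)_+^2/q$, with $0/0=0$. Integrating and using the Cauchy–Schwarz inequality,
$$\tfrac14\|p-q\|_1^2\le\int up\,d\mu-1\le2\|\tau-\rho\|_1+o(1).$$
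Let $\tau\to\rho$ along a sequence. The last assertion follows from Theorem 3(ii). ∎

## 5. Noisy and thresholded observations

### 5.1. Limits of characteristic functions

To check the consistency criterion for full readout, we must control the operators $x$ whose data distribution is a limit of those of states. The characteristic functions then converge on a dense set. That set need not be closed under addition, so the usual positive definiteness argument is not available. Nevertheless, the bound on the purity survives.

**Lemma 5.** *Let $m\le\infty$ and $x\in\mathcal T$. Suppose that there are states $\omega_j$ with $\chi_{\omega_j}(\xi)\to\chi_x(\xi)$ for all $\xi$ in a dense subset of $\mathfrak h$. Then $\|x\|_2\le1$.*

*Proof.* Fix a finite $K\le m$ and an odd integer $d$. Represent $u=(u',u'')\in(\mathbb Z/d\mathbb Z)^{2K}$ by coordinates of absolute value less than $d/2$. In the span of the first $K$ modes put
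$$\zeta_u=\sqrt{2\pi/d}\,(u'+iu'').$$
The phase $\beta(u,v)=e^{-i\operatorname{Im}\langle\zeta_u,\zeta_v\rangle}$ is a nondegenerate bicharacter of $(\mathbb Z/d\mathbb Z)^{2K}$.

*Step 1.* Any unitaries with $U_uU_v=\beta(u,v)U_vU_u$ satisfy
$$\Big\|\sum_uc_uU_u\Big\|^2\le d^K\sum_u|c_u|^2.\tag{9}$$
It is enough to prove this in each irreducible representation of the C\*-algebra which they generate. There $U_0$ and all the $U_uU_vU_{u+v}^*$ are central, and hence scalar. The span of the $U_u$ is therefore a finite dimensional unital \*-algebra acting irreducibly, that is, a full matrix algebra.

For $u\ne v$, conjugation by some $U_w$ multiplies $U_u^*U_v$ by a phase different from $1$, so $\operatorname{Tr}U_u^*U_v=0$. The $d^{2K}$ unitaries thus form an orthogonal basis of the matrix algebra, and the representation has dimension $d^K$. Bounding the operator norm by the Hilbert–Schmidt norm gives (9).

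Taking $c_u$ to be the complex conjugate of $\operatorname{Tr}\omega U_u$, we conclude that every state $\omega$ satisfies
$$\sum_u|\operatorname{Tr}\omega U_u|^2\le d^K.\tag{10}$$

*Step 2.* Choose points $\xi_u$ of the dense set close to the $\zeta_u$. The operators $W(\xi_u)$ have slightly wrong commutation relations. We repair them with auxiliary modes, a device used for dilations by Gerhold and Shalit (2022).

The matrix
$$E_{uv}=\operatorname{Im}\langle\zeta_u,\zeta_v\rangle-\operatorname{Im}\langle\xi_u,\xi_v\rangle$$
is real and antisymmetric. With $\varepsilon=\|E\|$, the matrix $\varepsilon\mathbf 1+iE$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\kappa_u$ in an auxiliary mode space. By (3), the unitaries $U_u=W(\xi_u)\otimes W(\kappa_u)$ satisfy the relations of Step 1 exactly.

Apply (10) to the product of $\omega_j$ and the auxiliary vacuum. Since $|\kappa_u|^2=\varepsilon$, we get
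$$\sum_u|\chi_{\omega_j}(\xi_u)|^2\le e^{\varepsilon/2}d^K.$$
Let $j\to\infty$, and then let $\xi_u\to\zeta_u$, so that $\varepsilon\to0$. By continuity of $\chi_x$,
$$d^{-K}\sum_u|\chi_x(\zeta_u)|^2\le1.$$

*Step 3.* The left side is a Riemann sum for $(2\pi)^{-K}\int_{\mathbb C^K}|\chi_x|^2$. It has mesh $\sqrt{2\pi/d}$ and covers a centred cube of side $\sqrt{2\pi d}$. Let $d\to\infty$. Fatou's lemma and (4) show that the partial trace $x_K$ of $x$ over all but the first $K$ modes satisfies $\|x_K\|_2\le1$.

This finishes the proof if $m<\infty$. If $m=\infty$, the product of $x_K$ with the vacuum of the remaining modes converges to $x$ in trace norm. Indeed, this is true for the dense set of operators supported on finitely many modes, and the maps involved are contractions. ∎

### 5.2. Classification of the homodyne models

**Theorem 4.** *Let $0<\eta\le1$. Both schemes of Section 2.3 are informationally complete for every $m\le\infty$. Moreover:*

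*(a) If $m<\infty$, both schemes admit error bars for the state.*

*(b) If $m=\infty$, full readout admits a strongly consistent estimator of the state. It admits no error bars, even for the vacuum probability $\theta(\rho)=\operatorname{Tr}\rho\rho_{\rm vac}$.*

*(c) If $m=\infty$ and the $f_i$ are linearly independent over $\mathbb R$, threshold readout admits no consistent estimator of the state. In fact, every estimator of the vacuum probability satisfies*
$$\sup_{\rho\in\mathcal S}\ \limsup_{n\to\infty}\ \mathbb E_\rho|\hat\theta_n-\theta(\rho)|\ge\tfrac12.$$

Dense lists with the independence property in (c) can be chosen inductively, since a finite dimensional subspace meets the sphere in a nowhere dense set. Part (b) applies to the same shapes $f_i$ with the same weights $w_i$.

*Proof. Informational completeness.* Put $F_\rho(f,a)=\mathbb P_\rho(Y\le a\mid f)$. The conditional characteristic function of $Y$ is
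$$t\mapsto\chi_\rho(t\sqrt\eta f)\,e^{-(1-\eta)t^2/4}.\tag{11}$$
So the conditional distribution is weakly continuous in $f$. It has no atoms, and hence $F_\rho$ is jointly continuous. For either readout, $p_\rho=p_\sigma$ implies $F_\rho=F_\sigma$ on a dense set, and thus everywhere. By (11), $\chi_\rho=\chi_\sigma$, and so $\rho=\sigma$.

*Part (a).* Let $\sigma_k\to\rho$ in data. From any subsequence we can extract a further one with two properties: $F_{\sigma_k}\to F_\rho$ on a dense set of pairs $(f,a)$, and $\sigma_k$ has a limit $\nu$ as in Lemma 1. It suffices to show that $\operatorname{Tr}\nu=1$. Then $\nu$ is a trace norm limit, $p_\nu=p_\rho$, and hence $\nu=\rho$. Theorem 3(ii) then applies.

Fix a $1/4$-net of the unit sphere, with $L$ points. Given $\varepsilon>0$, Dini's theorem gives $R$ with $F_\rho(f,R)\ge1-\varepsilon$ for all unit $f$. Choose $L$ pairs $(v_i,b_i)$ in the dense set, with $v_i$ within $1/4$ of the $i$th net point and $R<b_i<R+1$. For large $k$ we have $1-F_{\sigma_k}(v_i,b_i)\le2\varepsilon$. The detector noise is symmetric, so
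$$\mathbb P_{\sigma_k}\big(X(v_i)>(R+1)/\sqrt\eta\big)\le4\varepsilon.$$

Let $Z$ have the Husimi density $\pi^{-m}\langle z|\sigma_k|z\rangle$ on $\mathbb C^m$. For unit $v$, the variable $\sqrt2\operatorname{Re}\langle v,Z\rangle$ is distributed as $X(v)$ plus an independent $N(0,1/2)$ variable. Also $\max_i\operatorname{Re}\langle v_i,z\rangle\ge|z|/2$ for every $z$. Hence there is an $R'$, not depending on $k$, with $\mathbb P(|Z|>R')\le5L\varepsilon$ for large $k$.

The operator $\pi^{-m}\int_{|z|\le R'}|z\rangle\langle z|\,dz$ is compact and at most $\mathbf 1$. Lemma 1(a) gives $\operatorname{Tr}\nu\ge1-5L\varepsilon$, and $\varepsilon$ was arbitrary.

*Part (b).* Let $\sigma\succeq(1-\delta)\rho$, and put $x=(\sigma-(1-\delta)\rho)/\delta$. By Lemma 2 there are states with $p_{\omega_j}\to p_x$. Along a subsequence, the conditional distributions given $f$ converge in total variation for almost every $f$, and hence for a dense set of $f$. By (11), the hypothesis of Lemma 5 holds. Therefore
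$$\|\sigma-\rho\|_2=\delta\|x-\rho\|_2\le2\delta.$$
Convergence in order thus implies convergence of the matrix elements, and by Lemma 1(c) convergence in trace norm. Theorem 3(i) gives the estimator.

For the second assertion, let $\sigma_K$ be the state of one photon placed in a mode chosen uniformly from $e_1,\dots,e_K$. A photon in mode $e_j$ has characteristic function $(1-|\langle\xi,e_j\rangle|^2/2)e^{-|\xi|^2/4}$. Hence, under $\sigma_K$, the distribution of $Y$ given $f$ is
$$(1-s_f)Q_0+s_fQ_1,\qquad s_f=\frac1K\sum_{j\le K}|\langle f,e_j\rangle|^2\le\frac1K.\tag{12}$$
Here $Q_0$ and $Q_1$ are the distributions for the vacuum and for a photon in mode $f$. Thus $\sigma_K\to\rho_{\rm vac}$ in data. But $\theta(\sigma_K)=0$ and $\theta(\rho_{\rm vac})=1$, so Theorem 1 excludes error bars.

*Part (c).* For $u\in[0,1]^{\mathbb N}$, let $Q^u$ be the distribution under which setting $i$ has probability $w_i$ and then gives the answer "$Y\le a_i$" with probability $u_i$. We claim that every $Q^u$ is a total variation limit of data distributions of states.

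Fix $L$ and a pattern of answers for the first $L$ settings. By linear independence there is $z\in\mathfrak h$ with $\operatorname{Re}\langle f_i,z\rangle=-1$ where the answer is yes, and $+1$ where it is no. As $t\to\infty$, the coherent state $|tz\rangle$ gives each prescribed answer with probability tending to one. Mix these states over the $2^L$ patterns, with product weights determined by $u_1,\dots,u_L$. In the limit, the mixture reproduces $Q^u$ on the first $L$ settings. The other settings contribute at most $2\sum_{i>L}w_i$ to the $L^1$ distance. This proves the claim.

By (12), the data distribution of $\sigma_K$ equals $1-1/K$ times that of the vacuum, plus $1/K$ times some $Q^u$. The claim and Lemma 2 give
$$\sigma_K\succeq(1-1/K)\,\rho_{\rm vac}.$$
Hence $J(\rho_{\rm vac})=1$ for the vacuum probability, and Proposition 1 completes the proof. ∎

Part (a) includes $\eta\le1/2$. For one mode it also gives uniform confidence bands for the Wigner function, because the supremum distance between two Wigner functions is at most $1/\pi$ times the trace norm distance between the states. The efficiency threshold $1/2$ discussed by Artiles, Gill and Guţă can thus affect only the speed of estimation.

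In part (c), choosing the settings from the list adaptively does not help. Convergence in data implies convergence of the answer probabilities for each setting. It therefore implies convergence in total variation of the distribution of any adaptive record of length $n$. This continuity is the only property of the sampling scheme used in Proposition 1.

### 5.3. Direct sampling of the characteristic function

The middle row of Table 1 has a counterpart in a single mode. In trapped ion experiments the characteristic function is sampled directly (Flühmann and Home, 2020). As a model, fix a dense sequence $\xi_i$ in $\mathbb C$ and draw $i$ with probability $w_i>0$. Then perform, with equal probability, the binary measurement $(\mathbf 1\pm\cos X(\xi_i))/2$ or $(\mathbf 1\pm\sin X(\xi_i))/2$. Convergence in data is convergence of $\chi(\xi_i)$ for every $i$.

Lemma 5 gives a consistent estimator, exactly as in Theorem 4(b). There are no error bars. By simultaneous Diophantine approximation there are integers $z_k\to\infty$ with $\exp(i\sqrt2z_k\operatorname{Re}\xi_j)\to1$ for every $j$. The coherent states $|z_k\rangle$ then converge in data to the vacuum.

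This example also separates our criterion from the norming condition mentioned in the introduction. That condition asks that $\sup\{|\operatorname{Tr}xB|:B\in\mathcal V,\ \|B\|\le1\}$ be bounded below by a positive multiple of $\|x\|_1$. Let the $\xi_j$ be rationally independent. Each $B\in\mathcal V$ has the form
$$B=c_0\mathbf 1+\sum_j\big(c_jW(\xi_j)+\bar c_jW(\xi_j)^*\big),\qquad\sum_j|c_j|<\infty.$$
Evaluating $B$ in coherent states and using Kronecker's theorem gives
$$\|B\|\ge|c_0|+2\sum_j|c_j|e^{-|\xi_j|^2/4}.$$

Take Rudin–Shapiro signs $s_k$, for which $\sup_t|\sum_{k\le L}s_ke^{ikt}|\le C\sqrt L$ with an absolute constant $C$. Put $x=\sum_{k\le L}s_k|kz\rangle\langle kz|$. Then $|\chi_x(\xi)|\le C\sqrt L\,e^{-|\xi|^2/4}$, and so $|\operatorname{Tr}xB|\le C\sqrt L\|B\|$. On the other hand, $\|x\|_1\to L$ as $|z|\to\infty$. Thus $\mathcal V$ is not norming, although the state can be estimated consistently.

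## 6. Concluding remarks

Identifiability, consistent estimation and error bars are three different properties of a measurement in infinite dimensions. We have characterized the last two for every measurement, and shown that homodyne detection realizes each possibility. Several questions remain.

- *Rates.* Our error bars shrink at every state, but we have not optimized their size. The brackets in Theorem 1 solve a convex problem, which may lead to sharp local bounds for general measurements.

- *Practical estimators.* Sieve maximum likelihood is consistent whenever error bars exist. We do not know whether some penalized likelihood estimator is consistent whenever any estimator is.

- *Finite resolution.* For infinitely many modes, Theorem 4 treats one threshold per setting and exact readout. We have not treated converters with a larger finite number of levels.

- *Nonlinear and unbounded functionals.* Proposition 1 uses linearity and boundedness. Functionals such as purity, entropy and mean photon number need separate criteria.

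- *Calibration of devices.* The same questions arise for unknown detectors and channels, with the family of probe states taking over part of the role of the measurement.
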